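# Conformal Prediction with Learned Sets: When Conditional Coverage Is Learnable, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Pappas and Hassani proposed to improve conditional coverage by learning the structure of prediction sets from calibration data. We determine when this can succeed with no regularity assumptions on the distribution. Suppose that a class of set-valued predictors has finite VC dimension and contains one whose conditional coverage is at least $1-\alpha$. We show that boosting learns sets whose mean conditional undercoverage is asymptotically at most $\varepsilon$, at the price of exceeding the size budget of the class by the factor
$$\frac{(\alpha+\theta\varepsilon)^2}{4\alpha\varepsilon},\qquad \theta=\frac{1-2\alpha}{1-\alpha}.$$
This factor is exactly minimax. We then find the optimal factor for every family of set shapes, up to universal constants. It is the largest ratio of union size to average size among $\lceil\alpha/\varepsilon\rceil$ shapes that share a point. Finally, we prove that conditional coverage *equal* to $1-\alpha$ is learnable if and only if any two predictors in the class are nested or disjoint at all but a bounded number of covariates.

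## 1. Introduction

Let $(X,Y)$ follow an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, from which we observe $n$ calibration samples. Fix a miscoverage rate $\alpha\in(0,1/4]$ and put $\tau=1-\alpha$. A *predictor* assigns a set $C(x)\subseteq\mathcal Y$ to each covariate. Conformal methods control its marginal coverage. In applications one would prefer to control
$$\mathrm{cov}_C(x)=\Pr(Y\in C(X)\mid X=x).$$
We call $C$ *valid* if $\mathrm{cov}_C(X)\ge\tau$ almost surely, and *exact* if equality holds almost surely.

No nontrivial method is valid for all distributions (Vovk, 2012; Lei & Wasserman, 2014; Barber et al., 2021). Kiyani et al. (2024a) responded by treating conditional coverage as a learning problem. Their method, PLCP, fits a partition of $\mathcal X$ and a score threshold for each cell. When the score has a bounded conditional density, they bound $\mathrm{MSCE}(C)=\mathbb E(\mathrm{cov}_C(X)-\tau)^2$ by the excess pinball loss over the true quantile function. The proposal raises a more basic question.

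> Suppose our class contains a predictor with conditional coverage, and nothing else is known. Can we learn such a predictor, with sets of comparable size?

We use three measures:
$$U(C)=\mathbb E\,(\tau-\mathrm{cov}_C(X))_+,\qquad \Delta(C)=\mathbb E\,|\mathrm{cov}_C(X)-\tau|,\qquad \mathrm{size}(C)=\mathbb E\,|C(X)|.$$
Here $|\cdot|$ is a fixed $\sigma$-finite measure on $\mathcal Y$, such as length or cardinality. The *shortfall* $U$ vanishes precisely for valid predictors, and $\Delta$ precisely for exact ones. Also $\Delta^2\le\mathrm{MSCE}\le\Delta$. With one label per covariate, neither $U$ nor $\Delta$ can be estimated uniformly over distributions, so empirical risk minimization does not apply.

**Example.** Take $\alpha=0.1$. The labels are a common diagnosis, four rare diagnoses $r_1,\dots,r_4$, and a long tail. The class consists of the four sets $C_j=\{\text{common},r_j\}$. For one unknown $j$, there are two kinds of patients.

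- A fraction $27/28$ have the common diagnosis with probability $0.9$. Otherwise they have a uniformly chosen $r_i$ with $i\ne j$.
- The remaining $1/28$ have $r_j$ with probability $0.9$. Otherwise they have a label in the tail.

Then $C_j$ is exact, while the other three sets never cover the second kind of patient. Yet all four rare diagnoses have the same overall frequency. If a patient's kind is a sufficiently irregular function of $x$, the data do not reveal $j$. The learner must hedge among the candidates, and hedging enlarges the sets.

**Algorithmic Contributions.** Section 2 gives a boosting algorithm that hedges optimally in the worst case. It maximizes a concave function of a weighted vote of predictors. Each step calls a routine that maximizes weighted empirical coverage over the class. No conformity score is needed, and the sets may have any shape.

**Theoretical Contributions.** We answer the question in three parts.

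1. *The exact price of validity.* For every class of finite VC dimension, inflating size by $K\ge1$ gives shortfall at most that of the best member plus
$$\varepsilon^*(K)=\frac{\alpha}{\big(\sqrt K+\sqrt{K-\theta}\,\big)^2},\qquad\theta=1-\frac\alpha\tau,\tag{1}$$
up to a term of order $n^{-1/2}$. No procedure improves on $\varepsilon^*(K)$ at any sample size (Theorems 3.5 and 3.6). For $\alpha=0.1$, a predictor with correct marginal coverage can have shortfall $0.09$. Inflation $1.74$ reduces this to $0.02$, and inflation $2.97$ reduces it to $0.01$.

2. *The price of each family of shapes.* One geometric quantity determines the whole trade-off up to universal constants (Corollary 3.11). For instance, learning the center of a fixed-length interval has bounded price as $\varepsilon\to0$, while learning the shape of an ellipse has price of order $\alpha/\varepsilon$.

3. *A characterization for exact coverage.* For a class of finite VC dimension, vanishing MSCE is learnable if and only if its crossing number is finite. For finite label spaces and nontrivial sets, finite VC dimension is also necessary (Corollary 3.14).

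### 1.1 Related Work

**Group-Conditional Methods and Covariate Shifts.** Jung et al. (2023) and Gibbs et al. (2025) guarantee coverage over a prescribed family of groups or reweightings. The shortfall concerns all measurable groups at once. Barber et al. (2021) show that, without assumptions, protecting all groups essentially forces a much higher marginal level. The resulting sets can be arbitrarily larger than valid ones. We show what is gained from knowing that some member of a class is valid.

**Bounds on the Conditional Coverage Error.** Plassier et al. (2025), Chen & Li (2026) and Min et al. (2026) give further bounds under regularity conditions on the score distribution. Two recent works treat general sets and are closest to our question. Bao et al. (2026) prove an MSCE oracle inequality with an additional term, which measures how well a weight class approximates differences of the unknown coverage functions. Zhou et al. (2026) select among predictors using a uniformly consistent estimate of those functions. Theorem 3.13(b) shows that some such term or assumption is unavoidable.

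**Set Size.** Scott & Nowak (2006) and Gao et al. (2025) compete with the smallest member of a VC class under marginal coverage. Gao et al. also obtain conditional results from an estimate of the conditional distribution. Kiyani et al. (2024b) minimize length subject to coverage over a given class of shifts. Srinivas (2026) studies the trade-off between length and long-run coverage online.

**Further Works.** Our proofs borrow several ideas.

- Randomized votes of prediction sets appear in Gasparin & Ramdas (2024).
- Protecting every coalition through a concave program, or through repeated draws from an opponent's mixed strategy, comes from social choice (Fain et al., 2016; Cheng et al., 2020).
- Combining exponential weights with a game at each covariate follows Gupta et al. (2022).
- Hiding randomness in unrepeated covariates follows Barber (2020) and Lee & Barber (2021).
- The estimator of Theorem 3.13(a) is modeled on minimum distance estimation (Yatracos, 1985) and regression depth (Rousseeuw & Hubert, 1999).

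## 2. Algorithm

**Preliminaries and Notations.** Let $\mathcal C$ be a class of predictors, and write $\mathbf 1_C(x,y)=\mathbf 1\{y\in C(x)\}$. The *budget* of the class is $V=\sup_{C\in\mathcal C}\mathrm{size}(C)$. To compete with the members below a chosen size, one first discards the others. This requires only covariates (Remark A.1).

A *randomized predictor* is a function $\varphi(x,y)\in[0,1]$. It outputs $\{y:\varphi(x,y)\ge\xi\}$, where $\xi$ is uniform on $(0,1)$. Its conditional coverage is $\mathbb E[\varphi(X,Y)\mid X]$ and its size is $\mathbb E\int\varphi(X,y)\,dy$. A *procedure* maps the calibration data to a predictor, which may be randomized. It has *inflation $K$* if the expected size of its output is at most $KV$ under every $\mathcal D$.

A *vote* is a finite convex combination $W=\sum_Cw_C\mathbf 1_C$ of members of $\mathcal C$. We write $\mathbb E_n$ for the sample mean, and $c$ for universal constants that may change from line to line. The usual measurability conditions are assumed.

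**Algorithmic Principles.** The example shows that the valid member cannot be identified. It is enough, however, to nearly contain it. For any $\hat C$ and $C$,
$$U(\hat C)\le U(C)+\Pr\big(Y\in C(X)\setminus\hat C(X)\big),$$
and the last term is an ordinary expectation. We therefore try to make it small for all $C$ at once.

Given a vote $W$, consider $\varphi=\min\{1,KW\}$, whose size is at most $KV$. The mass of $C$ that it misses is $\mathbb E[(1-KW)_+\mathbf 1_C]$. This is the derivative of a concave function of $W$ in the direction $\mathbf 1_C$. At a maximizer of that function, no member is missed more than the average member of the vote.

The inequality above gives no credit for labels covered outside $C$. Accounting for them changes the weight $(1-KW)_+$ slightly and yields the optimal constant. Set
$$\rho=\big(\sqrt K+\sqrt{K-\theta}\,\big)^{-2},\qquad\beta=1-\frac{\alpha\rho}{\tau},\qquad g(t)=(\beta-t)_++\min\{t,\rho\}.$$
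Since $K\ge 1$, we have $\rho\le\tau/(\sqrt\tau+\sqrt\alpha)^2\le\tau\le\beta\le1$. Hence $g$ is nonincreasing, $1$-Lipschitz, and takes values in $[\rho,\beta]$.

**The Algorithm.** We maximize $\mathbb E_nG(W)$ over votes, where $G(w)=\int_0^wg(Ku)\,du$ is concave. The steps are those of Frank & Wolfe (1956).

> **Algorithm 1: Boosted Prediction Sets**
>
> **Input:** calibration data, class $\mathcal C$, inflation $K\ge1$, tolerance $\kappa>0$.
>
> 1. Set $W=\mathbf 1_C$ for any $C\in\mathcal C$.
> 2. Find $C\in\mathcal C$ that maximizes $\mathbb E_n[g(KW)\mathbf 1_C]$ to within $\kappa$.
> 3. Let $\gamma=\mathbb E_n[g(KW)(\mathbf 1_C-W)]$. If $\gamma>\kappa$, replace $W$ by $W+\frac\gamma K(\mathbf 1_C-W)$ and return to step 2.
>
> **Output:** $\hat\varphi=\min\{1,KW\}$.

## 3. Theoretical Results

The proofs are in Appendix C. Throughout, $n\ge2$ and $\delta\in(0,1)$.

**Assumption 3.1.** The calibration samples are independent draws from $\mathcal D$.

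**Assumption 3.2.** The functions $\mathbf 1_C$, $C\in\mathcal C$, have VC dimension at most $d$ on $\mathcal X\times\mathcal Y$, where $1\le d<\infty$.

Neither assumption restricts $\mathcal D$. We write $r_n=\sqrt{(d\ln n+\ln(2/\delta))/n}$.

### 3.1 Infinite data

The following inequality bounds the unobservable shortfall by a derivative of our objective. It holds for any conditioning variable. For a random variable $Z$ defined jointly with $(X,Y)$, put $U_Z(\varphi)=\mathbb E\,(\tau-\mathbb E[\varphi(X,Y)\mid Z])_+$. Thus $U=U_X$.

**Proposition 3.3.** For every function $W:\mathcal X\times\mathcal Y\to[0,1]$, every predictor $C$ and every $Z$,
$$U_Z(\min\{1,KW\})\le U_Z(C)+\varepsilon^*(K)+\mathbb E\big[g(KW)(\mathbf 1_C-W)\big].$$

**Corollary 3.4.** If a vote $W$ maximizes $\mathbb E\,G(W)$ to within $\eta$, then $\varphi=\min\{1,KW\}$ satisfies
$$\mathrm{size}(\varphi)\le KV,\qquad U(\varphi)\le\inf_{C\in\mathcal C}U(C)+\varepsilon^*(K)+\sqrt{2K\eta}.$$

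### 3.2 Finite data

**Theorem 3.5.** Algorithm 1 executes step 2 at most $1+2K/\kappa^2$ times, and $\mathrm{size}(\hat\varphi)\le KV$. Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, simultaneously for all $Z$,
$$U_Z(\hat\varphi)\le\inf_{C\in\mathcal C}U_Z(C)+\varepsilon^*(K)+2\kappa+cK\sqrt{\frac{d+\ln(2/\delta)}n}.$$
If the algorithm is run on a data-dependent subclass, the same holds with $V$ and the infimum taken over that subclass.

The term $\varepsilon^*(K)$ cannot be reduced, even if the covariate distribution is known and the class contains an exact predictor.

**Theorem 3.6.** Let $X$ be uniform on $[0,1)$, and let $\mathcal Y=\mathbb R$ with Lebesgue measure. Let $\mathcal C$ consist of the constant predictors whose value is a union of at most three intervals of total length one. For every $n$ and $K\ge1$, every procedure $\hat\varphi$ with inflation $K$ satisfies
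$$\sup_{\mathcal D}\ \mathbb E\,U(\hat\varphi)\ge\varepsilon^*(K).$$
The supremum is over distributions under which some member of $\mathcal C$ is exact.

This class has VC dimension at most six. To state the consequence, we define the price of a family of shapes.

**Definition 3.7.** A *menu* $\mathcal A$ is a nonempty family of subsets of $\mathcal Y$ of finite positive measure. Its *price* $K_{\mathcal A}(\varepsilon)$ is the infimum of the $K$ with the following property. For every class of $\mathcal A$-valued predictors with finite VC dimension, on any covariate space, there are procedures $\hat\varphi_n$ with inflation $K$ such that
$$\limsup_{n\to\infty}\ \sup_{\mathcal D}\ \mathbb E\,U(\hat\varphi_n)\le\varepsilon.$$
The supremum is over distributions under which some member of the class is valid.

**Corollary 3.8.** For $0<\varepsilon\le\alpha/4$, the maximum price over all label spaces and menus is
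$$\max_{\mathcal A}K_{\mathcal A}(\varepsilon)=\frac{(\alpha+\theta\varepsilon)^2}{4\alpha\varepsilon}.$$

### 3.3 The price of a menu

Many menus are much cheaper than the worst case. What matters is how far shapes can spread out from a shared label.

**Definition 3.9.** A *flower* is a list $A_1,\dots,A_j\in\mathcal A$, with repetitions allowed, whose intersection is nonempty. Its *ratio* is
$$\frac{|A_1\cup\dots\cup A_j|}{\frac1j\sum_i|A_i|}.$$
The *flower profile* $F_{\mathcal A}(m)$ is the supremum of the ratios of flowers with $j\le m$. It lies in $[1,m]$.

**Theorem 3.10.**

(a) Let Assumptions 3.1 and 3.2 hold, and fix an integer $m\ge1$. Suppose that for every $x$, the sets $\{C(x):C\in\mathcal C\}$ form a menu whose profile at $m$ is at most $F$. Then there is a procedure with $\mathrm{size}(\hat\varphi)\le36FV$ such that, with probability at least $1-\delta$,
$$U(\hat\varphi)\le24\inf_{C\in\mathcal C}U(C)+\frac\alpha m+c\,r_n .$$

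(b) Let $A_1,\dots,A_j$ be a flower with ratio $f$. There is a class of at most $j$ predictors taking these values such that, for every $n$, every procedure with inflation $K$ satisfies
$$\sup_{\mathcal D}\ \mathbb E\,U(\hat\varphi)\ge\frac\alpha j\Big(\tau-\frac Kf\Big).$$
The supremum is over distributions under which some member is valid.

**Corollary 3.11.** For every menu $\mathcal A$ and every $0<\varepsilon\le\alpha/4$,
$$\tfrac1{12}\,F_{\mathcal A}(\lceil\alpha/\varepsilon\rceil)\ \le\ K_{\mathcal A}(\varepsilon)\ \le\ 36\,F_{\mathcal A}(\lceil\alpha/\varepsilon\rceil).$$
In particular, the price stays bounded as $\varepsilon\to0$ if and only if the flower profile is bounded.

The following profiles are verified in Remark A.2.

| Menu | $F_{\mathcal A}(m)$ |
|---|---|
| Closed intervals of length one | $\min\{m,2\}$ |
| Closed axis-parallel unit cubes in $\mathbb R^p$ | $\min\{m,2^p\}$ |
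| Closed axis-parallel rectangles of area one and aspect ratio at most $R$ | of order $\min\{m,1+\ln R\}$ |
| Ellipses of area one | $m$ |
| Lists of $s$ labels out of $L$ | $\min\{1+m(s-1),L\}/s$ |
| Nested sets with smallest size $1$ and largest size $R$ | $mR/(m+R-1)$ |

The last row describes thresholds on a fixed score, as in PLCP. Even there, competing in average size with a valid predictor has worst-case price of order $\min\{\alpha/\varepsilon,R\}$.

### 3.4 Exact coverage

We now turn to the two-sided target. Outputting $\mathcal Y$ with probability $\tau$, and $\emptyset$ otherwise, is exact under every distribution. In this subsection a procedure must therefore return a non-randomized predictor. Its training may be randomized, and its output need not belong to $\mathcal C$.

**Definition 3.12.** Two sets *cross* if they intersect and neither contains the other. The *crossing number* of $\mathcal C$ is
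$$k=\sup_{C,C'\in\mathcal C}\#\{x:C(x)\text{ and }C'(x)\text{ cross}\}.$$

**Theorem 3.13.**

(a) Under Assumptions 3.1 and 3.2, if $k<\infty$, there is a procedure returning $\hat C\in\mathcal C$ such that, with probability at least $1-\delta$,
$$\Delta(\hat C)\le3\inf_{C\in\mathcal C}\Delta(C)+c\big(r_n+\sqrt{k/n}\big).$$

(b) If $k\ge(n+1)^2$, then for every procedure there is a distribution under which some member is exact and $\mathbb E\,\Delta(\hat C)\ge\alpha/4$.

(c) Suppose $\mathcal Y$ is finite, no member takes the value $\emptyset$ or $\mathcal Y$, and the VC dimension is infinite. Then the conclusion of (b) holds for every $n$.

Say that *exact coverage is learnable* if some sequence of procedures has $\mathbb E\,\mathrm{MSCE}(\hat C)\to0$, uniformly over distributions under which some member is exact. Since $\Delta^2\le\mathrm{MSCE}\le\Delta$, the theorem gives a characterization.

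**Corollary 3.14.** For a class of finite VC dimension, exact coverage is learnable if and only if $k<\infty$. For any class with values in the nonempty proper subsets of a finite $\mathcal Y$, it is learnable if and only if both the VC dimension and $k$ are finite.

Thresholds on a fixed score have $k=0$. In contrast, two interval predictors that cross at infinitely many covariates already form an unlearnable class. This gives a formal reason for fixing the score before calibration, as PLCP does.

### 3.5 Fallback Coverage Guarantees

A bound on $U$ protects every subgroup, however complex. For each $B\subseteq\mathcal X$ of positive probability and each $t>0$,
$$\mathbb E[\hat\varphi(X,Y)\mid X\in B]\ge\tau-\frac{U(\hat\varphi)}{\Pr(X\in B)},\qquad\Pr\big(\mathrm{cov}_{\hat\varphi}(X)\le\tau-t\big)\le\frac{U(\hat\varphi)}t.$$
By Theorem 3.5, the same output has the corresponding guarantees for any $Z$ for which the class contains a member with small $U_Z$. For example, $Z$ may be the label, or a sensitive attribute that was never recorded.

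Marginal coverage need not lose the term $\varepsilon^*(K)$. Run Algorithm 1 on the members with empirical coverage at least $\tau-cr_n$. With probability at least $1-\delta$, this keeps every valid member, and every member kept has coverage at least $\tau-2cr_n$. Since $\hat\varphi\ge W$, the output has marginal coverage at least $\tau-2cr_n$.

## A. Remarks

**Remark A.1 (Estimating sizes).** Suppose all the sets lie in a region of measure $M$. For each $y$, the functions $x\mapsto\mathbf 1_C(x,y)$ have VC dimension at most $d$. Integrate their expected uniform deviations over $y$ and apply McDiarmid's inequality. With probability at least $1-\delta$, all empirical sizes are then within $cMr_n$ of the true sizes. Theorem 3.5 can therefore be used with an empirical size constraint.

**Remark A.2 (The table).** Place the common point of a Euclidean flower at the origin.

- Unit cubes through the origin lie in $[-1,1]^p$, which is tiled by $2^p$ of them. Intervals are the case $p=1$.
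- The rectangles lie in $\{|y_1y_2|\le1,\ |y_1|,|y_2|\le\sqrt R\}$, which has area $4(1+\ln R)$. Conversely, each rectangle $[0,2^i]\times[0,2^{-i}]$ with $0\le i\le\log_4R$ adds area at least $1/2$ to the preceding ones.
- Thin concentric ellipses in distinct directions have arbitrarily small overlaps.
- Each list adds at most $s-1$ labels to the common one, and it can add that many until the labels run out.
- A nested flower with $j$ members and largest size $s$ has ratio at most $js/(s+j-1)$. This is nondecreasing in $j$ and $s$. One largest set and $m-1$ copies of the smallest attain the maximum.

**Remark A.3 (Randomization).** The proof of Theorem 3.10(a) bounds the shortfall even when coverage is conditioned on the predictor's random choices. The order of the price therefore does not depend on averaging coverage over those choices.

**Remark A.4 (Limitations).** We have not optimized the constants in Corollary 3.11 or the terms that vanish with $n$. Algorithm 1 is efficient given a routine for step 2. The procedures in Theorems 3.10(a) and 3.13(a) are not claimed to be efficient. Corollary 3.14 leaves open the case in which both $\mathcal Y$ and the VC dimension are infinite.

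## B. Additional Lemmas

Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\mathcal C_0\subseteq\mathcal C$ contain one member for each pattern of values of $\mathbf 1_C$ on the first half.

**Lemma B.1.** Under Assumptions 3.1 and 3.2, $\#\mathcal C_0\le(n+1)^d$. With probability at least $1-\delta/2$,
$$\min_{\mathcal C_0}U\le\inf_{\mathcal C}U+cr_n\qquad\text{and}\qquad\min_{\mathcal C_0}\Delta\le\inf_{\mathcal C}\Delta+cr_n.$$

*Proof.* The count is Sauer's lemma. The events $\{\mathbf 1_C\ne\mathbf 1_{C'}\}$ have at most $(n+1)^{2d}$ patterns on $n$ points. By the Vapnik–Chervonenkis inequality, with the stated probability, each such event that misses the first half has probability at most $cr_n$. Finally, both $|U(C)-U(C')|$ and $|\Delta(C)-\Delta(C')|$ are at most $\Pr(\mathbf 1_C\ne\mathbf 1_{C'})$. ∎

**Lemma B.2.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, all votes $W$ and all $C\in\mathcal C$ satisfy
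$$\big|(\mathbb E-\mathbb E_n)[g(KW)(\mathbf 1_C-W)]\big|\le cK\sqrt{(d+\ln(2/\delta))/n}.$$

*Proof.* Let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_if(X_i,Y_i)|$, where the $\sigma_i$ are independent random signs. We use two standard facts.

- Indicator classes of VC dimension $d$ have $\mathfrak R\le c\sqrt{d/n}$ (Vershynin, 2018, Section 8.3).
- If $\psi$ is $L$-Lipschitz, then $\mathfrak R(\psi\circ\mathcal F)\le2L\,\mathfrak R(\mathcal F)+|\psi(0)|/\sqrt n$ (Ledoux & Talagrand, 1991, Theorem 4.12).

Passing to a convex hull does not change $\mathfrak R$. Hence the functions $u=g(KW)$ and the functions $v=\mathbf 1_C-W$ each form a class with $\mathfrak R\le cK\sqrt{d/n}$. Both are bounded by one in absolute value. Since $uv=\frac14((u+v)^2-(u-v)^2)$, the second fact gives the same order for the products. Symmetrization and McDiarmid's inequality complete the proof. ∎

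The next lemma underlies the lower bounds. Suppose the covariate law gives mass $1/J$ to each of $J$ disjoint cells. For each cell $e$, let $\Lambda_e$ be a finitely supported distribution over label distributions, with mean $\bar p_e$. Let $\bar{\mathcal D}$ have conditional law $\bar p_e$ on cell $e$.

**Lemma B.3.** Consider two experiments, each producing a sample, a test covariate $X$, and a label distribution $p$.

1. Draw $p_e\sim\Lambda_e$ independently for each cell. Draw the sample and $X$ from the distribution with these conditional laws. Let $p$ be the conditional law at $X$.
2. Draw the sample and $X$ from $\bar{\mathcal D}$. Then draw $p\sim\Lambda_e$, where $e$ is the cell of $X$.

Their laws agree on the event that the $n+1$ covariates lie in distinct cells. This event has probability at least $1-(n+1)^2/(2J)$.

*Proof.* The covariates have the same law in both experiments. Given covariates in distinct cells, the first experiment uses $n+1$ independent draws $p_e$. The sample labels are therefore independent with laws $\bar p_e$, and $p$ is independent of them. The probability estimate is a union bound over pairs. ∎

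The last lemma concerns a game at one covariate. Fix an integer $m\ge1$ and sets $(A_C)_{C\in\mathcal C_0}$ from a menu whose profile at $m$ is at most $F$. An *action* is a pair $(\mathcal J,D)$, where $\mathcal J\subseteq\mathcal C_0$ and $D$ is a possibly empty union of some of the $A_C$. The set $D$ is the prediction, and $\mathcal J$ lists the members regarded as plausible. Define
$$u_C(\mathcal J,D,y)=\begin{cases}\mathbf 1\{y\in A_C\setminus D\}-\frac1m\mathbf 1\{y\notin A_C\},&C\in\mathcal J,\\[2pt]24\cdot\mathbf 1\{y\in A_C\}-17,&C\notin\mathcal J.\end{cases}$$

**Lemma B.4.**

(i) For every action, every $C\in\mathcal C_0$ and every label distribution $p$,
$$(\tau-p(D))_+\le24\,(\tau-p(A_C))_++\frac\alpha m+\mathbb E_{y\sim p}\,u_C(\mathcal J,D,y).$$

(ii) For every probability vector $w$ on $\mathcal C_0$, there is a distribution $\sigma$ over actions such that
$$\mathbb E_\sigma|D|\le36F\sum_Cw_C|A_C|\qquad\text{and}\qquad\sum_Cw_C\,\mathbb E_\sigma u_C(\mathcal J,D,y)\le0\quad\text{for all }y.$$

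*Proof.* (i) Put $s=(\tau-p(A_C))_+$. If $C\in\mathcal J$, then
$$(\tau-p(D))_+\le s+p(A_C\setminus D)=s+\mathbb E_pu_C+\frac{1-p(A_C)}m\le2s+\frac\alpha m+\mathbb E_pu_C.$$
If $C\notin\mathcal J$, then $24s+\mathbb E_pu_C\ge24\tau-17\ge1$, because $\tau\ge3/4$.

(ii) The payoffs depend on $y$ only through its cell in the Venn diagram of the $A_C$. We may thus keep one label from each nonempty cell. The distributions $\sigma$ that satisfy the size bound form a nonempty polytope. By the minimax theorem, it suffices to fix a distribution $p$ on these labels and find $\sigma$ in the polytope with $\sum_Cw_C\,\mathbb E_\sigma\mathbb E_pu_C\le0$.

Take $\mathcal J=\{C:p(A_C)\ge2/3\}$. Every $C\notin\mathcal J$ has $\mathbb E_pu_C\le-1$. If $w(\mathcal J)<1/2$, choose $D=\emptyset$. The weighted payoff is then at most $w(\mathcal J)-(1-w(\mathcal J))\le0$.

Otherwise, draw $A_1,\dots,A_m$ independently according to $w$ conditioned on $\mathcal J$, and let $D$ be their union. Put $q(y)=\Pr(y\in A_1)$. The contribution of $\mathcal J$ to the weighted payoff at $y$ is
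$$w(\mathcal J)\,(1-q(y))\Big[q(y)(1-q(y))^{m-1}-\frac1m\Big].$$
This is nonpositive, because $mq(1-q)^{m-1}$ is a binomial probability. The members outside $\mathcal J$ also contribute nonpositively after averaging over $p$.

It remains to bound the size. Fix the draws, and define
$$I(y)=\{i:y\in A_i\},\qquad D_y=\bigcup_{i\in I(y)}A_i,\qquad B=\{y:\#I(y)\ge m/3\}.$$
We have $\frac23\le\frac1m\mathbb E_p\#I(y)\le p(B)+\frac13(1-p(B))$, so $p(B)\ge1/2$. Therefore $p(A_i\cap B)\ge1/6$ for each $i$.

Every point of $D$ lies in some $A_i$, and it lies in $D_y$ whenever $y\in A_i$. Integrating over $D$ gives
$$\tfrac16|D|\le\mathbb E_p\big[\mathbf 1\{y\in B\}\,|D_y|\big].$$
For $y\in B$, the sets indexed by $I(y)$ form a flower with between $m/3$ and $m$ members. Hence $|D_y|\le F\cdot\frac3m\sum_{i=1}^m|A_i|$, and so $|D|\le\frac{18F}m\sum_{i=1}^m|A_i|$. Finally, $w(\mathcal J)\ge1/2$ gives $\mathbb E|A_i|\le2\sum_Cw_C|A_C|$. ∎

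## C. Proofs of Section 3

**Proof of Proposition 3.3.** We have $1/\sqrt\rho=\sqrt K+\sqrt{K-\theta}$ and $\theta\sqrt\rho=\sqrt K-\sqrt{K-\theta}$. Adding these and multiplying by $\sqrt\rho$ gives
$$\beta+\rho=1+\theta\rho=2\sqrt{K\rho}.\tag{2}$$

Let $\varphi=\min\{1,KW\}$ and $\mu=1-\rho/\tau\ge0$. Then $\mu+\rho=\beta$, and
$$\tau-\varphi=\mu(\tau-\mathbf 1_C)+(\rho+\mu\mathbf 1_C-\varphi).$$
Condition on $Z$, take positive parts, and use Jensen's inequality:
$$U_Z(\varphi)\le\mu\,U_Z(C)+\mathbb E\big[\mathbf 1_C(\beta-\varphi)_++(1-\mathbf 1_C)(\rho-\varphi)_+\big].$$
Set $f_1=(\beta-KW)_+$ and $f_0=-\min\{KW,\rho\}$. Since $\rho\le\beta\le1$, we have $(\beta-\varphi)_+=f_1$ and $(\rho-\varphi)_+=f_0+\rho$. Also $\mathbb E(1-\mathbf 1_C)\le\alpha+U_Z(C)$. Therefore
$$U_Z(\varphi)\le\beta\,U_Z(C)+\alpha\rho+\mathbb E\big[\mathbf 1_Cf_1+(1-\mathbf 1_C)f_0\big].\tag{3}$$

Because $f_1-f_0=g(KW)$, the last integrand equals
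$$\big[Wf_1+(1-W)f_0\big]+g(KW)(\mathbf 1_C-W).$$
The bracket is nonpositive in each of three cases.

- If $KW\le\rho$, it equals $W(\beta-K)\le0$.
- If $\rho\le KW\le\beta$, it equals $-KW^2+(\beta+\rho)W-\rho$, which is $-(\sqrt K\,W-\sqrt\rho)^2$ by (2).
- If $KW\ge\beta$, it equals $-(1-W)\rho\le0$.

Substitute into (3), and use $\beta\le1$ and $\alpha\rho=\varepsilon^*(K)$. ∎

**Proof of Corollary 3.4.** The size bound follows from $\varphi\le KW$. Fix $C\in\mathcal C$, and suppose $\gamma=\mathbb E[g(KW)(\mathbf 1_C-W)]$ is positive. Since $\gamma\le1\le K$, the function $W'=W+\frac\gamma K(\mathbf 1_C-W)$ is a vote. The derivative of $G$ is $K$-Lipschitz, so
$$\mathbb E\,G(W')-\mathbb E\,G(W)\ge\frac{\gamma^2}K-\frac K2\Big(\frac\gamma K\Big)^2=\frac{\gamma^2}{2K}.\tag{4}$$
Hence $\gamma\le\sqrt{2K\eta}$, and Proposition 3.3 applies. ∎

**Proof of Theorem 3.5.** Every iterate is a vote, which gives the size bound. By (4) for the empirical distribution, each update raises $\mathbb E_nG(W)$ by at least $\kappa^2/(2K)$. Since $0\le G\le1$, there are at most $2K/\kappa^2$ updates.

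At termination, $\mathbb E_n[g(KW)(\mathbf 1_C-W)]\le2\kappa$ for every $C$ in the class. Lemma B.2 transfers this bound to the population, and Proposition 3.3 gives the result. The event in Lemma B.2 does not involve $Z$, and it covers every subclass. ∎

**Proof of Theorem 3.6.** Let $\omega=\sqrt{\rho/K}\in(0,1)$. Regard $T=[1,1+1/\omega)$ as a circle, and let $A_t$ be the arc of length one starting at $t\in T$. The constant predictor $C_t=\{0\}\cup A_t$ belongs to $\mathcal C$. For $L>0$, let $Q=[-L-1,-1]$ and define
$$p_t=\tau\,\mathrm{Unif}(A_t)+\alpha\,\mathrm{Unif}(Q),\qquad p_t'=\tau\,\delta_0+\alpha\,\mathrm{Unif}(T\setminus A_t).$$
Both give $C_t$ mass exactly $\tau$. Let $\Lambda^t$ choose $p_t$ with probability
$$\pi=\frac{\alpha\omega}{\tau(1-\omega)+\alpha\omega}=\frac{\alpha\omega}{\tau(1-\theta\omega)},$$
and $p'_t$ otherwise. The mean of $\Lambda^t$ has density $\pi\tau$ on $A_t$, and density $(1-\pi)\alpha\omega/(1-\omega)$ on $T\setminus A_t$. These two numbers are equal, so the mean does not depend on $t$.

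Divide $[0,1)$ into $J$ equal cells, and apply Lemma B.3 with $\Lambda^t$ in every cell. The predictor $C_t$ is exact under every distribution drawn in the first experiment. Let $\bar\varphi(y)$ be the expectation of $\hat\varphi(X,y)$ in the second experiment. It does not depend on $t$. The inflation constraint under $\bar{\mathcal D}$ gives $\int\bar\varphi\le K$.

Keeping only the shortfall on the event $p=p_t$, we obtain for each $t$
$$\sup_{\mathcal D}\mathbb E\,U(\hat\varphi)\ge\pi\Big(\tau-\tau\int_{A_t}\bar\varphi-\frac\alpha L\int_Q\bar\varphi\Big)-\frac{(n+1)^2}{2J}.$$
The average of $\int_{A_t}\bar\varphi$ over $t\in T$ is $\omega\int_T\bar\varphi\le\omega K$. Averaging over $t$ and letting $J,L\to\infty$ gives
$$\sup_{\mathcal D}\mathbb E\,U(\hat\varphi)\ge\pi\tau(1-K\omega)=\alpha\,\frac{\omega(1-K\omega)}{1-\theta\omega}.$$
By (2), $K\omega^2-(1+\theta\rho)\omega+\rho=0$. Thus $\omega(1-K\omega)=\rho(1-\theta\omega)$, and the bound equals $\alpha\rho=\varepsilon^*(K)$. ∎

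**Proof of Corollary 3.8.** The function $\varepsilon^*$ is continuous and strictly decreasing on $[1,\infty)$, with limit zero. Moreover,
$$\varepsilon^*(1)=\frac{\alpha\tau}{(\sqrt\tau+\sqrt\alpha)^2}\ge\frac{\alpha\tau}2>\frac\alpha4 .$$
So $\varepsilon^*(K)=\varepsilon$ has a unique solution $K>1$. By (2) with $\rho=\varepsilon/\alpha$, this solution is $(\alpha+\theta\varepsilon)^2/(4\alpha\varepsilon)$. Theorem 3.5 with $\kappa=\delta=1/n$ shows that it suffices for every menu. Theorem 3.6 shows that no smaller value suffices for unions of three intervals of total length one. ∎

**Proof of Theorem 3.10(a).** Form $\mathcal C_0$ from the first half of the sample. Process the second half in order, indexing its points by $t=1,\dots,n'$.

At time $t$, let $w_t$ be a probability vector on $\mathcal C_0$ determined by the past. For each $x$, let $\sigma_t(x)$ be the distribution given by Lemma B.4(ii) for the sets $A_C=C(x)$ and the weights $w_t$. Give member $C$ the gain
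$$v_t(C)=\mathbb E_{\sigma_t(X_t)}u_C(\mathcal J,D,Y_t)\in[-17,7].$$
Update $w_t$ by exponential weights. For any sequence of such gains, this ensures (Freund & Schapire, 1997)
$$\max_{C\in\mathcal C_0}\sum_tv_t(C)\le\sum_t\sum_Cw_{t,C}\,v_t(C)+c\sqrt{n'\ln\#\mathcal C_0}.$$
The double sum is nonpositive by the choice of $\sigma_t$. Output
$$\hat\varphi(x,y)=\frac1{n'}\sum_t\Pr_{\sigma_t(x)}(y\in D).$$
By Lemma B.4(ii), its size is at most $\frac{36F}{n'}\sum_t\sum_Cw_{t,C}\,\mathrm{size}(C)\le36FV$.

Let $C$ minimize $U$ over $\mathcal C_0$. This choice depends only on the first half. By the regret bound and Azuma's inequality, with probability at least $1-\delta/2$,
$$\frac1{n'}\sum_t\mathbb E[v_t(C)\mid\text{past}]\le cr_n.$$
Let $p_x$ be the law of $Y$ given $X=x$. Jensen's inequality, followed by Lemma B.4(i), gives
$$U(\hat\varphi)\le\frac1{n'}\sum_t\mathbb E_X\mathbb E_{\sigma_t(X)}(\tau-p_X(D))_+\le24\,U(C)+\frac\alpha m+cr_n.$$
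Lemma B.1 completes the proof. ∎

**Proof of Theorem 3.10(b).** Let $y_0\in\bigcap_iA_i$ and $D=\bigcup_iA_i$. The sets $P_i=A_i\setminus\bigcup_{l<i}A_l$ partition $D$.

Let $X$ be uniform on $[0,1)$, divided into $j$ equal blocks. For $l=1,\dots,j$, let $C_l$ take the value $A_{b+l}$ on block $b$, with indices modulo $j$. Every $C_l$ has size $V=\frac1j\sum_i|A_i|=|D|/f$.

Put $\bar p=\tau\delta_{y_0}+\alpha\,\mathrm{Unif}(D)$ and $\pi_i=\alpha|P_i|/|D|$. Let $\Lambda^i$ choose $\mathrm{Unif}(P_i)$ with probability $\pi_i$, and otherwise choose
$$\frac{\bar p-\pi_i\,\mathrm{Unif}(P_i)}{1-\pi_i}.$$
If $|P_i|=0$, it always chooses $\bar p$. The mean of $\Lambda^i$ is $\bar p$. Each outcome gives $A_i$ mass at least $\tau$: the first is supported in $A_i$, and the second gives $y_0$ mass at least $\tau$.

Fix $l$. Refine the blocks into $J$ equal cells, and apply Lemma B.3 with $\Lambda^i$ wherever $C_l$ is assigned $A_i$. Then $C_l$ is valid under every distribution drawn, and $\bar{\mathcal D}$ does not depend on $l$. In the second experiment, the expected shortfall at such a covariate $x$ is at least
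$$\frac\alpha{|D|}\Big(\tau|P_i|-\int_{P_i}\hat\varphi(x,y)\,dy\Big).$$
As $l$ varies, $i$ takes each value once. The average over $l$ is therefore at least
$$\frac\alpha{j|D|}\Big(\tau|D|-\int\hat\varphi(x,y)\,dy\Big).$$
Take expectations, use the bound $KV$ on the expected size, and let $J\to\infty$. ∎

**Proof of Corollary 3.11.** Let $m=\lceil\alpha/\varepsilon\rceil$. The upper bound is Theorem 3.10(a) with $\delta=1/n$.

For the lower bound, let $m'=\lfloor\alpha/(2\varepsilon)\rfloor\ge2$, and suppose $K$ has the property in Definition 3.7. By Theorem 3.10(b), every flower with $j\le m'$ members and ratio $f$ satisfies $K\ge f(\tau-j\varepsilon/\alpha)\ge f/4$. Hence $K\ge F_{\mathcal A}(m')/4$.

Now take a flower with $j$ members, where $m'<j\le m$, and choose $m'$ of them uniformly at random. In expectation, the average size is unchanged and the union keeps at least a fraction $m'/j$ of its measure. The original ratio is thus at most $(j/m')F_{\mathcal A}(m')$. Since $m\le2(m'+1)\le3m'$, we obtain $F_{\mathcal A}(m)\le3F_{\mathcal A}(m')$. ∎

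**Proof of Theorem 3.13(a).** Write $a_C=\mathrm{cov}_C-\tau$. For $C,C'\in\mathcal C_0$, let $\mathcal S(C,C')$ consist of the functions $s:\mathcal X\to\{\pm1\}$ that satisfy two rules:

- $s(x)=1$ wherever $C(x)\supseteq C'(x)$;
- $s(x)=-1$ at all other points where the two sets do not cross.

There are at most $2^k$ such functions. Choose the one with $s\,a_C=|a_C|$ at the crossing points. We claim that it satisfies, at every $x$,
$$|a_C|\le s\,a_C+2|a_{C'}|.\tag{5}$$
This is clear at crossing points. If $C(x)\supseteq C'(x)$, then $a_C\ge a_{C'}$, so $|a_C|-a_C\le2|a_{C'}|$. In the remaining cases, either $C(x)\subseteq C'(x)$ and $a_C\le a_{C'}$, or the sets are disjoint and $a_C+a_{C'}\le1-2\tau\le0$. Both give $|a_C|+a_C\le2|a_{C'}|$.

Let $T(C)$ be the maximum, over $C'\in\mathcal C_0$ and $s\in\mathcal S(C,C')$, of the mean of $s(X)(\mathbf 1_C-\tau)$ on the second half of the sample. Return a minimizer $\hat C$ of $T$ over $\mathcal C_0$.

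There are at most $(n+1)^{2d}2^k$ such means. By Hoeffding's inequality, with probability at least $1-\delta/2$, each is within $\eta=c(r_n+\sqrt{k/n})$ of its expectation $\mathbb E[s\,a_C]$. This expectation is at most $\Delta(C)$. Hence (5) gives, for every $C'\in\mathcal C_0$,
$$\Delta(\hat C)\le T(\hat C)+\eta+2\Delta(C')\le T(C')+\eta+2\Delta(C')\le3\Delta(C')+2\eta.$$
Lemma B.1 completes the proof. ∎

**Proof of Theorem 3.13(b).** Let $X$ be uniform on $J=(n+1)^2$ points at which two members $C_1$ and $C_2$ cross. At each such point $x$, choose
$$y_0\in C_1(x)\cap C_2(x),\qquad y_1\in C_1(x)\setminus C_2(x),\qquad y_2\in C_2(x)\setminus C_1(x).$$
Let $\bar p$ give these labels the masses $1-2\alpha$, $\alpha$ and $\alpha$. For $i=1,2$, let $\Lambda^i$ be uniform on the two distributions $\bar p\pm\alpha(\delta_{y_0}-\delta_{y_i})$. Both give $C_i(x)$ mass exactly $\tau$.

Let $D$ be any set of labels. If it contains exactly one of $y_0$ and $y_i$, then $\mathbb E_{p\sim\Lambda^i}|p(D)-\tau|\ge\alpha$. If this holds for neither $i$, then $p(D)\in\{0,1\}$, so the error is at least $\alpha$ for both. In all cases, the error averaged over $i$ is at least $\alpha/2$.

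Apply Lemma B.3 for $i=1$ and for $i=2$. The two applications share the same $\bar{\mathcal D}$, and the covariates are distinct with probability at least $1/2$. The average of $\mathbb E\,\Delta(\hat C)$ over the distributions drawn is therefore at least $\alpha/4$. ∎

**Proof of Theorem 3.13(c).** View the members as maps into the finite set $2^{\mathcal Y}$. A set of covariates is *Natarajan-shattered* if each point has two distinct designated values, and every combination of these values is realized by some member. If such sets have bounded size, then the number of restrictions of the class to $N$ covariates is bounded by a polynomial in $N$ (Natarajan, 1989). This would make the VC dimension finite. So there is a Natarajan-shattered set of $2n$ points. Let $X$ be uniform on it.

At each point, name the two values $A$ and $A'$ so that some label $y$ lies in $A\setminus A'$. Choose $b\notin A$ and $a\in A'$, and put
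$$p=\tau\delta_y+\alpha\delta_b,\qquad p'=\tau\delta_a+\alpha\delta_y.$$
Then $p(A)=p'(A')=\tau$. Assign $p$ or $p'$ to each point by independent fair coins. By shattering, some member is exact for every outcome.

Let $D$ be any set of labels. If $y\in D$, then $p'(D)\in\{\alpha,1\}$. If $y\notin D$, then $p(D)\in\{0,\alpha\}$. Thus $D$ has coverage error at least $\alpha$ under one of the two laws. With probability at least $1/2$, the test covariate does not occur in the sample, and its coin is then independent of $\hat C$. The average of $\mathbb E\,\Delta(\hat C)$ over the coins is therefore at least $\alpha/4$. ∎
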